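# NON-BAYESIAN LEARNING BY EXPERIMENTATION: WHERE IT CAN STOP AND HOW SLOW IT CAN BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with discount factor $\delta\in(0,1)$ chooses optimally from a compact convex set and observes, without noise, the value of an unknown payoff function. Her perceptions form a martingale but need not follow Bayes Rule, and probabilities are her own. This paper addresses two questions.

First, it characterizes limit actions by an integral test on the gains available near them. Suppose the Lipschitz constant of the payoff is integrable. Whenever the payoff is quasi-concave or has positive prior probability, a measurably selected limit action almost surely passes the test. Conversely, any action that passes the test for a Lipschitz payoff is chosen forever by a Bayesian with a suitable prior.

Second, it determines the speed of learning for concave payoffs with a common Lipschitz bound. In the worst case over priors, the expected loss at date $t$ is of exact order $1/\log t$. Under a uniform smoothness bound of order $\beta>1$, it is of exact order $t^{1-\beta}$.

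## 1. INTRODUCTION

Vega-Redondo [1992] studies an agent who learns about an imprecisely perceived environment by acting in it. His main result on learning (Theorem 2) places her limit behavior between two poles. A myopic agent may settle on any status-quo optimal action. An agent with $\delta>0$ reaches a substantively optimal action, provided payoffs are smooth and quasi-concave. The latter conclusion adapts Theorem 3.2 of Aghion, Bolton, Harris & Jullien [1991], which concerns a Bayesian agent with a one-dimensional action.

These results give a sufficient condition for learning. They do not say where learning stops when the condition fails, or how long it takes when the condition holds. I improve the result for $\delta>0$ in both directions.

Firstly, smoothness is replaced by an exact condition. Let $g(s)$ be the largest gain available within distance $s$ of an action, and call the action a *trap* if $\int_0^1 g(s)s^{-2}ds<\infty$. Under an integrable Lipschitz constant, Theorem 1 shows that limit actions are traps when the payoff is quasi-concave or is an atom of the prior. It also shows that every trap of a Lipschitz payoff is the limit action for some prior. The test does not depend on $\delta$. It guarantees learning at some points where the derivative vanishes, about which a first-order argument is silent.

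Secondly, I find the worst-case speed of learning for a class of uniformly Lipschitz payoffs that includes the concave ones. Theorem 2 bounds the expected loss at date $t$ by a multiple of $1/\log t$, or of $t^{1-\beta}$ under uniform smoothness of order $\beta>1$. Theorem 3 shows that both orders are attained by Bayesian agents facing concave payoffs, with a prior that depends on the date.

The paper is connected with two strands of literature. The first is optimal experimentation. With noisy observations, learning may be incomplete (Rothschild [1974], McLennan [1984], Easley & Kiefer [1988]). Aghion *et al* [1991] introduced the idea, used throughout this paper, that noiseless local experiments are almost free. Rosenberg, Solan & Vieille [2010] bound the total amount of experimentation, and Lemma 1 below is accounting of the same kind. Fudenberg & He [2026] obtain uniform guarantees with finitely many actions as $\delta\to1$, whereas here $\delta$ is fixed. I know of no earlier exact description of the traps in the noiseless problem, nor of matching bounds on the speed of optimal discounted learning in it.

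The second strand is online optimization. Gollapudi *et al* [2021], Dewasurendra [2026] and Cai *et al* [2026] prove horizon-independent regret bounds for learning a linear objective from half-space feedback. Lemma 2 is a probabilistic relative of these bounds, and it borrows from Dewasurendra the use of tolerant tests on covers at every scale. I also use random smoothing as in Flaxman, Kalai & McMahan [2005]. Those papers design algorithms. Here the agent's behavior is dictated by her own objective, and an algorithm matters only as a deviation available to her.

Section 2 sets out the model. Section 3 treats limit behavior and Section 4 the speed of learning. The proofs are collected in an Appendix.

## 2. A BRIEF REVIEW OF THE MODEL

The choice set $\Gamma\subset\mathbb R^m$ is compact and convex, with non-empty interior. Units are chosen so that its diameter is 1. The unknown outcome function $\psi$ ranges over a standard Borel space. Together with the utility $V$, it determines the *payoff function* $u=V\circ\psi$ on $\Gamma$.

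Payoff functions are continuous, uniformly bounded and measurable in $\psi$. Any uniformly bounded family of continuous functions arises from a suitable $V$, so examples will be given directly in terms of $u$. Write $L(u)$ for the Lipschitz constant of $u$, $u^*$ for its maximum, and $X^{**}(u)$ for its set of maximizers. These are the *substantively optimal* (s-optimal) actions.

A *perception* is a probability measure $\lambda$ over $\psi$. The initial perception $\lambda_0$ is the prior.

**Definition 1:** *A **Learning Mechanism** is a Borel kernel $Q(d\lambda'\mid\lambda,x)$, giving the law of the revised perception after action $x$, which satisfies:*

**(L.1) Payoffs are observed.** *For $Q(\cdot\mid\lambda,x)$-almost every $\lambda'$, the value $u(x)$ is $\lambda'$-almost surely constant.*

**(L.2) Perceptions are a martingale.** $\int\lambda'\,Q(d\lambda'\mid\lambda,x)=\lambda$.

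Bayes Rule is one example. A mechanism $\mathbf L$ in the sense of Vega-Redondo [1992] gives another, by letting $Q$ be the law of $\mathbf L(\lambda,x,\psi)$ when $\psi\sim\lambda$. This is the kernel in his Bellman equation, and (L.1) and (L.2) follow from his (A.1(i)) and (A.4). His assumptions on basic perceptions (A.2) and continuity (A.3) are not imposed. His conclusions on status-quo optimality, which rest on (A.2), are not revisited.

A *decision rule* selects $x_t\in\Gamma$, for $t=1,2,\dots$, as a Borel function of the past and of an independent random draw. Then $\lambda_t$ is drawn from $Q(\cdot\mid\lambda_{t-1},x_t)$. Let $\mathcal F_t$ be the history through date $t$.

By (L.2) and Kolmogorov's extension theorem, there is a joint law $P$ of $\psi$ and the history under which $\lambda_t$ is the conditional law of $\psi$ given $\mathcal F_t$. Given $0<\delta<1$, a rule is *optimal* if it maximizes
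$$E\sum_{t\ge1}\delta^{t-1}u(x_t).$$

All probabilities refer to $P$, the agent's own law. For a Bayesian, it is the law obtained by drawing $\psi$ from the prior. The martingale arguments of Vega-Redondo [1992] also use $P$, although he states his conclusions for a fixed true function. I make no claim about the path of a non-Bayesian mechanism under any other law.

## 3. LEARNING DYNAMICS

For $x\in\Gamma$ and $s\ge0$, define the *local gain*
$$g_u(x,s)=\max\{u(y)-u(x):y\in\Gamma,\ |y-x|\le s\}.$$

**Definition 2:** *An action $x$ is a **trap** for $u$ if*
$$\int_0^1\frac{g_u(x,s)}{s^2}\,ds<\infty. \tag{1}$$
*The set of traps is denoted by $X^\circ(u)$.*

Clearly $X^{**}(u)\subseteq X^\circ(u)$. Call $\hat u$ an *atom* if $P(u=\hat u)>0$.

**Theorem 1:** *Let $0<\delta<1$.*

*(i) Suppose $E\,L(u)<\infty$. Under any learning mechanism and any optimal rule, $u(x_t)$ converges almost surely. Let $\tilde x$ be a limit point of $\{x_t\}$, selected as a Borel function of the history. Almost surely:*

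- *if $u$ is quasi-concave, then $\tilde x\in X^\circ(u)$;*
- *if $u$ is an atom, quasi-concave or not, then every limit point belongs to $X^\circ(u)$.*

*(ii) Let $\hat u$ be Lipschitz, $\hat x\in X^\circ(\hat u)$ and $0<p<1$. There is a prior giving $\hat u$ probability at least $p$ under which a Bayesian agent's only optimal behavior is to choose $\hat x$ at every date. The prior is concentrated on functions with a common Lipschitz bound, and these are quasi-concave if $\hat u$ is.*

**Proof:** In the Appendix.

Thus $X^\circ(\hat u)$ is exactly the range of limit behavior at a Lipschitz payoff $\hat u$, as one varies the mechanism and the prior (with $\hat u$ an atom and $E\,L(u)<\infty$). An s-optimal limit is guaranteed at $\hat u$ if, and only if,
$$X^\circ(\hat u)=X^{**}(\hat u). \tag{2}$$

Atoms are not needed for quasi-concave payoffs. Suppose $E\,L(u)<\infty$ and almost every payoff function is quasi-concave and satisfies (2). Since all limit points yield the same payoff, all of them are then s-optimal almost surely.

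The intuition for (1) is the following. Let the agent walk away from $x$, multiplying her distance by $1/\delta$ at each date, and return as soon as her payoff falls below $u(x)$. The growth of the steps offsets discounting. In units of the first step, each success is then worth the slope $g(s)/s$ at the current scale. She fails at most once, at a cost of at most $L(u)$ in the same units. If the slopes have an infinite sum over scales, a long enough walk is profitable. If the sum is finite, a prior can place enough risk at each scale to deter her.

**Remark 1: Payoffs that satisfy (2)**

Condition (2) holds if every non-optimal action admits a feasible direction with a positive one-sided derivative. This covers all concave functions, with or without kinks.

It also covers the case treated in the proof of Vega-Redondo's Theorem 2(ii). That proof uses, in its equation (44), that the gradient does not vanish at a non-optimal point, which is more than smooth quasi-concavity. It also differentiates under an integral sign. The role of domination in that step is played here by $E\,L(u)<\infty$.

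**Example 1: A zero derivative need not be a trap**

On $[0,1]$, let $\hat u(x)=x\,[\log(e/x)]^{-a}$, with $a>0$ and $\hat u(0)=0$. The function is increasing and continuously differentiable, and $\hat u'(0)=0$. The action 0 is a trap if $a>1$, but not if $a\le1$.

**Example 2: Integrability of $L(u)$ cannot be dropped**

On $[0,1]$, let $D$ be uniform on $(0,1]$ and
$$u_D(x)=\max\{-K,\ \min\{x,\ K(1-x/D)\}\}.$$
Each $u_D$ is quasi-concave and has slope 1 at 0, so 0 is never a trap. Moreover, $P(L(u)>k)\le K/k$ for $k\ge1$, so integrability only just fails. Yet for $K$ large a Bayesian chooses 0 forever. This is verified after the proof of Theorem 1.

**Remark 2: Existence**

Without continuity of the mechanism, an optimal rule need not exist. Theorem 1(i) remains true, with the same proof, for nearly optimal rules. It suffices that no change from date $t$ on raise the expected continuation payoff by more than $e_t$, where $\sum_te_t<\infty$.

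## 4. SPEED OF LEARNING

Measure performance at date $t$ by the *expected loss*
$$\ell_t=E[u^*-u(x_t)].$$
For $\beta\ge1$ and $0<\gamma\le1$, let $\mathcal U(\beta,\gamma)$ be the class of payoff functions with $L(u)\le1$ that satisfy the following two conditions.

**(C) Progress.** *For all $x\in\Gamma$, $x^*\in X^{**}(u)$ and $s\in[0,1]$,*
$$u(x+s(x^*-x))-u(x)\ge\gamma s\,(u^*-u(x)).$$

**(S) Smoothness of order $\beta$.** *For each $y\in\Gamma$ there is a polynomial $P_y$, of degree less than $\beta$, with $|u(x)-P_y(x)|\le|x-y|^\beta$ on $\Gamma$.*

Condition (C) is a form of the weak quasi-convexity of Hardt, Ma & Recht [2018]. Concave functions satisfy it with $\gamma=1$. Their increasing bi-Lipschitz transformations satisfy it for some $\gamma>0$. For $\beta=1$, (S) adds nothing to $L(u)\le1$. The unit bounds only fix the scale of payoffs.

**Theorem 2:** *Let $0<\delta<1$ and let the prior be concentrated on $\mathcal U(\beta,\gamma)$. Under any learning mechanism and any optimal rule, the following hold for all $t\ge2$.*

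*(i) If $\beta=1$,*
$$\ell_t\le\frac1{1-\delta}\left[\frac{328\,m(m+1)\log(1/\delta)}{\gamma\log t}+\frac{\delta}{(1-\delta)\sqrt t}\right].$$

*(ii) If $\beta>1$, then $\ell_t\le Ct^{1-\beta}$, where $C$ depends only on $\Gamma,\beta,\gamma,\delta$.*

**Proof:** In the Appendix.

**Theorem 3:** *Let $0<\delta<1$, $\beta\ge1$ and $T\ge2$. There is a prior on the concave members of $\mathcal U(\beta,1)$ under which a Bayesian agent has an optimal rule, and every optimal rule satisfies*
$$\ell_T\ge\frac c{\log T}\quad\text{if }\beta=1,\qquad \ell_T\ge c\,T^{1-\beta}\quad\text{if }\beta>1.$$
*Here $c>0$ depends only on $\beta$ and $\delta$. For $\beta=1$, the payoffs may be taken infinitely differentiable. If in addition $\delta\le1/2$ and $T\ge1/\delta$, then $c$ may be taken to be an absolute constant times $\log(1/\delta)$.*

**Proof:** In the Appendix.

The two theorems determine the worst-case order in $t$ for every $\beta\ge1$. For $\beta=1$, $\delta\le1/2$ and $t\ge1/\delta$, they also determine the dependence on $\delta$. With $m$ and $\gamma$ fixed, the worst-case loss is then of exact order
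$$\frac{\log(1/\delta)}{\log t}.$$
This quantifies the passage from the myopic pole to the s-optimal one. Any positive $\delta$ ensures learning in this class, but guaranteeing a small loss $\varepsilon$ takes $(1/\delta)^{\Theta(1/\varepsilon)}$ dates. I do not determine the sharp dependence on $m$, or on $\delta$ near 1.

The logarithm has a simple source. At almost no current cost, the agent can reduce her loss to order $1/n$ within a number of dates proportional to $n$. The reward for doing so is discounted exponentially in $n$. A rival use of her time, worth about $1/t$, can therefore keep her busy unless $n$ is below a multiple of $\log t$. In Theorem 3, the rival use is a search for a tiny irregularity in the payoff that would reveal the optimum.

## APPENDIX

Maximizers are always selected measurably, for instance lexicographically. Let $\lambda_\infty$ be the conditional law of $\psi$ given the entire history. For a given optimal rule, define
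$$\bar u_t(x)=\int u(x)\,d\lambda_t,\qquad b_t=\max_\Gamma\bar u_{t-1},\qquad B_t=Eb_t,\qquad R_t=Eu^*-B_t.$$
Since $\bar u_t$ is a martingale, $B_t$ is non-decreasing. Hence $R_t\ge0$ is non-increasing. Put
$$\Delta_t=(1-\delta)\sum_{k\ge0}\delta^k(B_{t+k}-B_t)=\sum_{k\ge1}\delta^k(B_{t+k}-B_{t+k-1}).$$

A *deviation at $t$* is a rule that agrees with the given one before $t$. Its *value* is $(1-\delta)E\sum_{k\ge0}\delta^ku(x_{t+k})$, computed under that rule.

**Lemma 1:**

*(a) $\sum_{\tau\ge t}\Delta_\tau\le\delta R_t/(1-\delta)$.*

*(b) No deviation at $t$ has value greater than $B_t+\Delta_t$.*

*(c) $\ell_t\le R_t/(1-\delta)$.*

*(d) Almost surely, $b_t$ and $u(x_t)$ both converge to $b=\max_\Gamma\bar u_\infty$.*

**Proof:** Part (a) follows by telescoping the second expression for $\Delta_\tau$.

Let $c_t=B_t-Eu(x_t)\ge0$. The value of the optimal rule itself at $t$ is at most $B_t+\Delta_t-(1-\delta)c_t$. No deviation does better, which gives (b).

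Repeating a maximizer of $\bar u_{t-1}$ forever has value $B_t$. Therefore $(1-\delta)c_t\le\Delta_t\le\delta R_t$. As $\ell_t=R_t+c_t$, part (c) follows.

By (a), $\sum_tc_t<\infty$, so $b_t-\bar u_{t-1}(x_t)\to0$ almost surely. Martingale convergence in the separable Banach space $C(\Gamma)$ gives $\bar u_t\to\bar u_\infty$ uniformly, almost surely. Finally, $u(x_t)=\bar u_t(x_t)$ by (L.1). This proves (d). ∎

### Proof of Theorem 1(i):

Convergence of $u(x_t)$ is Lemma 1(d). Fix a countable dense subset $\Gamma_0$ of $\Gamma$.

*Step 1: No walk is profitable in the limit.* Take $x,y_1,\dots,y_n\in\Gamma_0$ and a rational $c$. Consider the plan that plays $y_1,\dots,y_n$ in turn. After the first payoff not exceeding $c$, or after $y_n$, it plays $x$ forever. Its normalized payoff is
$$\Phi(u)=u(x)+(1-\delta)\sum_{j=1}^n\delta^{j-1}\big(u(y_j)-u(x)\big)\mathbf 1\{u(y_i)>c\ \ \forall i<j\}.$$

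Deviate at $t$ to this plan if $\int\Phi\,d\lambda_{t-1}>b_t$. Otherwise, repeat a maximizer of $\bar u_{t-1}$ forever. Lemma 1(a),(b) give
$$E\Big(\int\Phi\,d\lambda_{t-1}-b_t\Big)^+\le\Delta_t\to0.$$
By martingale convergence, $\int\Phi\,d\lambda_\infty\le b$ almost surely. This holds simultaneously for the countably many plans.

Fix a history for which these inequalities hold, $\int L\,d\lambda_\infty<\infty$, and $u(x_t)\to b$ for $\lambda_\infty$-almost every $u$. Almost every history qualifies. Let $\tilde x$ be any of its limit points. Then $u(\tilde x)=b$ for $\lambda_\infty$-almost every $u$.

Now take arbitrary $y_1,\dots,y_n\in\Gamma$. Approximate these points and $\tilde x$ within $k^{-2}$ by points of $\Gamma_0$, and choose a rational $c\in(b-2/k,\,b-1/k)$. For Lipschitz $u$, the indicators in $\Phi$ converge as $k\to\infty$ to those in the next display. Bounded convergence yields
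$$\int\sum_{j=1}^n\delta^{j-1}\big(u(y_j)-b\big)\mathbf 1\{u(y_i)\ge b\ \ \forall i<j\}\,d\lambda_\infty\le0. \tag{3}$$

*Step 2: Summable slopes.* Let $z_0,z_1,\dots\in\Gamma$ satisfy $|z_k-\tilde x|\le\delta^k$, and let $A=\{u:u(z_k)\ge b\ \forall k\}$. Apply (3) to the walk $z_n,z_{n-1},\dots,z_0$ and divide by $\delta^n$. The term belonging to $z_k$ now has weight $\delta^{-k}$.

For each $u$, at most one term is negative, and that term is at least $-L(u)$. On $A$, all indicators equal one and all terms are non-negative. Letting $n\to\infty$,
$$\int_A\sum_{k\ge0}\delta^{-k}\big(u(z_k)-b\big)\,d\lambda_\infty\le\int L\,d\lambda_\infty<\infty. \tag{4}$$

Since $g_u(\tilde x,\cdot)$ is non-decreasing and bounded, (1) holds at $\tilde x$ as soon as
$$\sum_k\delta^{-k}g_u(\tilde x,\rho\delta^k)<\infty\quad\text{for some }\rho\in(0,1]. \tag{5}$$

*Step 3: Atoms.* There are countably many atoms. For each atom $\hat u$, we have $\lambda_\infty(u=\hat u)>0$ almost surely on $\{u=\hat u\}$. On such a history, let $z_k$ maximize $\hat u$ within distance $\delta^k$ of $\tilde x$. Then $\hat u\in A$, and (4) gives (5) with $\rho=1$. This applies to every limit point of the history.

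*Step 4: Quasi-concave payoffs.* For each $y\in\Gamma_0$, apply (4) to $z_k=\tilde x+\delta^k(y-\tilde x)$. Outside a single $\lambda_\infty$-null set, the series in (4) converges for every $y\in\Gamma_0$ whose set $A$ contains $u$.

Let $u$ be quasi-concave and outside this null set, with $u(\tilde x)=b$. If $b=u^*$, then $\tilde x$ is a trap. Otherwise there are $y\in\Gamma_0$ and $\rho,c\in(0,1)$ such that the closed ball of radius $\rho$ around $y$ lies in $\Gamma$, and $u\ge b+c$ on it.

For $s\in(0,1]$, let $z$ attain $g_u(\tilde x,\rho s)$. The point $y'=y+(1-s)(\tilde x-z)/s$ lies in that ball, and
$$\tilde x+s(y-\tilde x)=(1-s)z+sy'.$$
Quasi-concavity gives
$$u\big(\tilde x+s(y-\tilde x)\big)-b\ \ge\ \min\{g_u(\tilde x,\rho s),\,c\}\ \ge\ 0.$$
Thus $u\in A$ for this $y$. Since $g_u(\tilde x,\rho\delta^k)\to0$, convergence of the series implies (5).

The set $\{(x,u):x\in X^\circ(u)\}$ is Borel. Integrating over histories, with $\tilde x$ the selected limit point, completes the proof. ∎

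### Proof of Theorem 1(ii):

Normalize $\hat x=0$ and $\hat u(0)=0$, and write $g(s)=g_{\hat u}(0,s)$. Set $G(0)=0$ and, for $s>0$,
$$G(s)=s^2+2s^2\int_s^\infty\frac{g(r)}{r^3}\,dr=s^2+2\int_1^\infty\frac{g(sv)}{v^3}\,dv.$$
Then $G\ge g$, the function $G$ is increasing, and $G(s)/s^2$ is non-increasing. By Fubini's theorem and (1), $\int_0^1G(s)s^{-2}ds<\infty$.

Let $q=\delta^{-1/12}$, and take $K>0$ with $K(q-1)\ge L(\hat u)$. Define
$$u_D(x)=\min\{\hat u(x),\ K(D-|x|)\},\qquad 0<D\le1.$$
These functions have a common Lipschitz bound, and they are quasi-concave if $\hat u$ is. They satisfy:

- $u_D(0)=0$;
- $\max u_D\le g(D)$;
- $u_D(x)=\hat u(x)$ whenever $q|x|\le D$.

The prior gives probability $p$ to $\hat u$. It spreads the rest over the $u_D$ with density $cG(D)/D^2$, where $c$ is a normalizing constant. Choosing 0 forever yields zero.

Consider any other rule. Conditioning on its random draws, we may assume it deterministic. Let $x_t$ be its actions when the payoff is $\hat u$, and put $r_t=\max_{\tau\le t}|x_\tau|$, with $r_0=0$.

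If $D\ge qr_{t-1}$, then $u_D$ has produced the same observations as $\hat u$ before $t$. The action at $t$ is then $x_t$, and its payoff is at most $G(r_t)$. If $D<qr_{t-1}$, the payoff at $t$ is at most $g(D)\le q^2G(r_t)$.

Call $t$ a *jump* if $r_t>q^3r_{t-1}$. At a jump, $|x_t|=r_t$. In each state $D\in[r_t/q^2,\,r_t/q]$ the agent then plays $x_t$ and receives at most $-Kr_t(1-1/q)$. These states have probability at least $c(q-1)q^{-2}G(r_t)/r_t$. So the expected payoff at $t$ is at most
$$q^2G(r_t)-Kc'\,G(r_t)\mathbf 1\{t\text{ is a jump}\},\qquad c'=c(q-1)^2q^{-3}. \tag{6}$$

Let $S=\sum_t\delta^{t-1}G(r_t)$, and let $S_J$ be the part of this sum due to jumps. At other dates, $G(r_t)\le q^6G(r_{t-1})$. Hence $S\le S_J+\sqrt\delta\,S$. By (6), the total expected payoff is at most
$$\big[q^2-Kc'(1-\sqrt\delta)\big]S.$$
For $K$ large, this is negative unless $S=0$. In that case the rule always chooses 0. ∎

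**Verification of Example 2:** Repeat the argument with $\hat u(x)=x$ and $G(s)=s$, taking $K(1-1/q)\ge1$. The three listed properties of $u_D$ still hold. At a jump, the states $D\in[r_t/q^2,r_t/q]$ have probability $(q-1)q^{-2}r_t$ and pay at most $-K\min\{1,q-1\}$. This gives (6) with a different $c'>0$, and the rest is unchanged. ∎

### Proof of Theorem 2:

Part (i) rests on the following inequality. Its last term does not grow with $n$, and the point $Y$ may depend on the future.

**Lemma 2:** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ be a filtration. Let $y_j\in\Gamma$ be $\mathcal G_{j-1}$-measurable, and let $h_j\in\mathbb R^m$ be $\mathcal G_j$-measurable with $|h_j|\le1$. Put*
$$z_j(x)=h_j\cdot(x-y_j),\qquad e_j=E\max_{x\in\Gamma}E[h_j\mid\mathcal G_{j-1}]\cdot(x-y_j).$$
*Then, for every $\Gamma$-valued random variable $Y$,*
$$\sum_{j=1}^nE\,z_j(Y)^+\le36\sum_{j=1}^nE\,z_j(Y)^-+6\sum_{j=1}^ne_j+82m.$$

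**Proof:** Let $\mathcal N$ be a finite set. For $x\in\mathcal N$, let $A_j(x)\in\mathcal G_j$ be events, and let $p_j(x)$ be their conditional probabilities given $\mathcal G_{j-1}$. For fixed $x$, the partial sums of
$$\mathbf 1_{A_j(x)}-2p_j(x)\qquad\text{and of}\qquad\tfrac12p_j(x)-\mathbf 1_{A_j(x)}$$
have exponentials that are supermartingales, because $e-1\le2$ and $1-1/e\ge1/2$. Sum these exponentials over $x$ and apply Jensen's inequality. For every $\mathcal N$-valued random variable $Y'$,
$$E\sum_j\mathbf 1_{A_j(Y')}\le2E\sum_jp_j(Y')+\log|\mathcal N|,$$
$$E\sum_jp_j(Y')\le2E\sum_j\mathbf 1_{A_j(Y')}+2\log|\mathcal N|. \tag{7}$$

Enlarge the probability space as follows. Conditionally on all the original variables, draw $\tilde h_j$ from the conditional law of $h_j$ given $\mathcal G_{j-1}$. Put $\tilde z_j(x)=\tilde h_j\cdot(x-y_j)$. Both $z_j$ and $\tilde z_j$ are 1-Lipschitz and bounded by 1 in absolute value. Also, $E\tilde z_j(Y)\le e_j$.

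For $s\in(0,1)$, take an $s$-net $\mathcal N$ of $\Gamma$ with at most $(3/s)^m$ points. Let $Y'$ be a point of the net nearest to $Y$.

Apply the first inequality of (7) to the events $\{z_j(x)>2s\}$, and the second to the events $\{z_j(x)<-2s\}$. In the two cases, $Ep_j(Y')$ equals $P(\tilde z_j(Y')>2s)$ and $P(\tilde z_j(Y')<-2s)$, respectively. Since $|Y-Y'|\le s$,
$$\sum_jP(z_j(Y)>3s)\le2\sum_jP(\tilde z_j(Y)>s)+m\log(3/s),$$
$$\sum_jP(\tilde z_j(Y)<-3s)\le2\sum_jP(z_j(Y)<-s)+2m\log(3/s).$$

Integrate over $s$, using $\int_0^1\log(3/s)\,ds\le2.1$:
$$\sum_jEz_j(Y)^+\le6\sum_jE\tilde z_j(Y)^++6.3m,$$
$$\sum_jE\tilde z_j(Y)^-\le6\sum_jEz_j(Y)^-+12.6m.$$
Combine these with $E\tilde z_j(Y)^+\le E\tilde z_j(Y)^-+e_j$. ∎

*Part (i).* Fix $t$, $n\ge1$ and $\rho\in(0,1)$. I construct a deviation at $t$ made of $n$ rounds of $m+1$ dates each. Let $\mathcal G_{j-1}$ be the history at the start of round $j$, and let $\bar u$ be the perceived mean payoff at that time.

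Let $y_j$ maximize over $\Gamma$ the function
$$f_j(y)=\int\bar u\big((1-\rho)y+\rho\xi\big)\,d\xi,$$
where $\xi$ is uniform on $\Gamma$. The agent draws a fresh uniform $\xi_j$ and plays $w_j=(1-\rho)y_j+\rho\xi_j$. She then plays the $m$ points obtained by adding $\varepsilon_j$ to one coordinate of $w_j$, repeating $w_j$ if such a point is infeasible. Let $h_j$ be the vector of difference quotients, projected onto the unit ball.

By the theorems of Rademacher and Fubini, almost surely $w_j$ is interior and $u$ is differentiable at $w_j$. The joint law of $(u,w_j)$ does not depend on $\varepsilon_j$. So the constants $\varepsilon_j\le\rho$ can be chosen successively to ensure
$$E|h_j-\nabla u(w_j)|\le\rho.$$

Differentiate $f_j$ at $y_j$ in the direction $x-y_j$, using bounded convergence. Since $y_j$ is a maximizer,
$$E[\nabla u(w_j)\mid\mathcal G_{j-1}]\cdot(x-y_j)\le0\qquad\text{for all }x\in\Gamma.$$
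Thus $e_j\le\rho$ in Lemma 2.

Let $Y$ be a maximizer of $u$. Condition (C) implies $\nabla u(w_j)\cdot(Y-w_j)\ge\gamma(u^*-u(w_j))$. As $|w_j-y_j|\le\rho$,
$$z_j(Y)\ge\gamma\big(u^*-u(w_j)\big)-\rho-|h_j-\nabla u(w_j)|.$$
Hence $Ez_j(Y)^-\le2\rho$ and $Ez_j(Y)^+\ge\gamma E[u^*-u(w_j)]-2\rho$. Lemma 2 gives
$$\gamma\sum_{j=1}^nE[u^*-u(w_j)]\le82m+80\rho n. \tag{8}$$

After the last round, the agent repeats forever an action with the highest perceived payoff. Its expected payoff is at least $Eu(w_j)$ for each $j$. By (8), it is therefore at least
$$Eu^*-\frac{82m}{\gamma n}-\frac{80\rho}\gamma.$$

During the rounds, $Eu(w_j)=Ef_j(y_j)\ge E\max\bar u-\rho\ge B_t-\rho$. So every date of every round yields at least $B_t-2\rho$ in expectation. Apply Lemma 1(b) and let $\rho\to0$:
$$\Delta_t\ge\delta^{(m+1)n}\Big(R_t-\frac{82m}{\gamma n}\Big).$$

Sum this over the dates $1,\dots,t$. Since $R_t$ is non-increasing and $R_1\le1$, Lemma 1(a) gives
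$$R_t\le\frac{82m}{\gamma n}+\frac{\delta^{1-(m+1)n}}{(1-\delta)t}. \tag{9}$$

Let $\nu=\log t/[2(m+1)\log(1/\delta)]$. If $\nu\ge1$, take $n=\lfloor\nu\rfloor\ge\nu/2$ in (9). This yields
$$R_t\le\frac{164m}{\gamma\nu}+\frac\delta{(1-\delta)\sqrt t}.$$
If $\nu<1$, the same bound holds because $R_t\le1$. Lemma 1(c) completes part (i).

*Part (ii).* Let $k$ be the largest integer less than $\beta$. Fix a set $A\subset\Gamma$ of $N=\binom{m+k}{k}$ points on which interpolation by polynomials of degree at most $k$ is uniquely solvable.

Deviate at $t$ as follows. Let $y$ maximize $\bar u_{t-1}$. Play the $N$ points $y+\varepsilon(a-y)$, $a\in A$, and let $\hat P$ interpolate the observed payoffs. Each of these dates yields at least $u(y)-\varepsilon$.

By (S), the polynomial $z\mapsto(\hat P-P_y)(y+\varepsilon(z-y))$ is bounded by $\varepsilon^\beta$ on $A$. Its coefficients are therefore $O(\varepsilon^\beta)$. Evaluating it at $z=y+(x-y)/\varepsilon$ gives
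$$\max_{x\in\Gamma}|\hat P(x)-P_y(x)|=O(\varepsilon^{\beta-k}),$$
uniformly in $u$ and $y$.

Given $s\in[0,1]$, the agent then repeats forever a maximizer of $\hat P$ on $y+s(\Gamma-y)$. By (S) and (C), its payoff is at least
$$u(y)+\gamma s\,(u^*-u(y))-2s^\beta-O(\varepsilon^{\beta-k}).$$
Letting $\varepsilon\to0$ in Lemma 1(b), we get $\Delta_t\ge\delta^N(\gamma sR_t-2s^\beta)$. The choice $s=(\gamma R_t/4)^{1/(\beta-1)}$ gives $\Delta_t\ge cR_t^{\beta/(\beta-1)}$ for a constant $c>0$.

Sum over the dates $t,\dots,2t-1$ and use Lemma 1(a). For a constant $C_1$,
$$t\,R_{2t}^{\beta/(\beta-1)}\le C_1R_t.$$
Thus $a_i=2^{i(\beta-1)}R_{2^i}$ satisfies $a_{i+1}^{\beta/(\beta-1)}\le2^\beta C_1a_i$, with $a_0\le1$. By induction, $a_i\le\max\{1,(2^\beta C_1)^{\beta-1}\}$. Monotonicity of $R_t$ and Lemma 1(c) finish the proof. ∎

### Proof of Theorem 3:

It suffices to treat $\Gamma=[0,1]$. For general $\Gamma$, compose the functions below with the orthogonal projection onto a diameter, which maps $\Gamma$ onto a unit interval.

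*Step 1: The prior.* Put
$$q=\delta^{-1/4},\qquad\varepsilon=\frac{\delta^{3/2}(1-\sqrt\delta)}{100\,T},\qquad w=\frac\varepsilon{8T},\qquad Z=\int_\varepsilon^1D^{-\beta}dD.$$

Choose a convex function $\varphi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. On $[-1,1]$, it must be $\frac12$-Lipschitz and satisfy (S) with the factor $\frac12$ on the right-hand side. It must also satisfy
$$\varphi(s)\ge c_0s^\beta\quad\text{for }(1-1/q)\varepsilon\le s\le1,$$
where $c_0>0$ depends only on $\beta$.

For $\beta>1$, take $\varphi(s)=c_0(s^+)^\beta$ with $c_0$ small. For $\beta=1$, take $c_0=1/4$ and a $C^\infty$ function whose derivative rises from 0 to $1/2$ on $[0,(1-1/q)\varepsilon/2]$ and is constant afterwards.

Define
$$\kappa=\frac{c_0(1-1/q)^\beta\log q}{2Z},\qquad a=\min\Big\{\frac18,\ \frac{c_0\varepsilon^{\beta-1}}2,\ \frac{\kappa(1-\sqrt\delta)}4\Big\}, \tag{10}$$
and let $f(x)=a(2x-x^2)$. There are two equally likely kinds of state.

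- *Bad states:* $u_D(x)=f(x)-\varphi(x-D)$, where $D$ has density $D^{-\beta}/Z$ on $[\varepsilon,1]$.
- *Good states:* $u_\theta(x)=f(x)+\eta\,\chi((x-\theta)/w)$, where $\theta$ is uniform on $[\varepsilon/4,3\varepsilon/4]$. The function $\chi$ is $C^\infty$, positive on $(-1,1)$ and zero elsewhere.

For $\eta>0$ small enough, all these functions are concave and belong to $\mathcal U(\beta,1)$. Each $u_\theta$ is increasing, has maximum $a$ at 1, and differs from $f$ only inside $(0,\varepsilon)$. By (10), $\varphi(s)\ge2as$ for $\varepsilon\le s\le1$. Since $f(x)\le2ax$, it follows that
$$\max u_D\le2a(D+\varepsilon). \tag{11}$$

*Step 2: Optimal rules.* Say that an action $x$ *detects* the state if its payoff differs from $f(x)$. A lower payoff reveals $D$. A higher payoff reveals that the state is good, and hence that 1 is optimal. After detection, an optimal rule therefore earns $u^*$ at each date.

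What remains to be chosen is the sequence of actions played until detection. Because $D$ and $\theta$ have densities, the expected discounted payoff is continuous in this sequence for the product topology. So an optimal sequence exists, and every optimal rule is a mixture of optimal sequences.

A single action detects a set of $\theta$ of conditional probability at most $4w/\varepsilon=1/(2T)$. Hence, along any sequence, the state is good and undetected through date $T$ with probability at least $1/4$.

*Step 3: An optimal sequence stays in $[0,\varepsilon]$ through date $T$.* Suppose instead that it first exceeds $\varepsilon$ at a date $\tau\le T$. No bad state has been detected before $\tau$.

For a continuation $v=(v_1,v_2,\dots)$ starting at $\tau$, let $U(v)$ be the expected payoff, discounted to $\tau$, multiplied by the indicator of no detection before $\tau$. Let $I(v)$ be the part of $U(v)$ earned in good states at dates after their detection. Put $I^*=\sup_vI(v)$.

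Replacing the entries of $v$ above $\varepsilon$ by 0 leaves $I(v)$ unchanged and makes all payoffs non-negative. Thus $\sup_vU(v)\ge I^*$.

An action drawn uniformly from $[0,\varepsilon]$ detects any given $\theta$ with probability $1/(4T)$. So some action detects a new good state with probability at least $1/(16T)$, and
$$(1-\delta)I^*\ge\frac{a\delta}{16T}. \tag{12}$$

Now let $v$ be the actual continuation, which maximizes $U$. Since $v_1>\varepsilon$ detects no good state, $I(v)\le\delta I^*$.

To bound $U(v)-I(v)$, put $r_i=\max\{\varepsilon,v_1,\dots,v_i\}$, with $r_0=\varepsilon$. At step $i$, an undetected good state pays at most $f(r_i)\le2ar_i$. A detected bad state has $D<r_i$, so it pays at most $4ar_i$ by (11). An undetected bad state pays at most $2ar_i-\varphi(v_i-D)$.

Call $i$ a *jump* if $r_i>q^2r_{i-1}$. At a jump, $v_i=r_i$ and the states $D\in[r_i/q^2,\,r_i/q]$ are undetected. Their probability is at least $r_i^{1-\beta}\log q/(2Z)$. In each of them, $\varphi(v_i-D)\ge c_0(1-1/q)^\beta r_i^\beta$. The expected deduction is therefore at least $\kappa r_i$.

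Let $S=\sum_i\delta^{i-1}r_i$, and let $S_J$ be the part due to jumps. Then $S\le S_J+q^2(\varepsilon+\delta S)$, that is,
$$(1-\sqrt\delta)S\le S_J+\varepsilon/\sqrt\delta.$$
Using (10) and the value of $\varepsilon$,
$$U(v)-I(v)\le4aS-\kappa S_J\le\frac{4a\varepsilon}{\sqrt\delta(1-\sqrt\delta)}=\frac{a\delta}{25T}.$$
Consequently $I^*\le U(v)\le\delta I^*+a\delta/(25T)$, which contradicts (12).

*Step 4: The loss.* With probability at least $1/4$, the state is good and undetected through date $T$. On that event $x_T\le\varepsilon$, and the loss is at least $a-f(\varepsilon)=a(1-\varepsilon)^2\ge a/2$. Hence
$$\ell_T\ge a/8.$$

If $\beta>1$, then $Z\le\varepsilon^{1-\beta}/(\beta-1)$. So (10) gives $a\ge cT^{1-\beta}$, with $c$ depending only on $\beta$ and $\delta$.

If $\beta=1$, then $Z=\log(1/\varepsilon)$, and (10) gives $a\ge c/\log T$. Suppose in addition that $\delta\le1/2$ and $T\ge1/\delta$. Then $Z$ is at most an absolute multiple of $\log T$, while $1-1/q$ and $1-\sqrt\delta$ are bounded away from zero. As $\log q=\frac14\log(1/\delta)$ and $\log(1/\delta)\le\log T$, it follows that $a$ is at least an absolute multiple of $\log(1/\delta)/\log T$. ∎
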